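# Sampling with Nonlinear Normalizers under Bounded $f$-Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block and Shetty showed that, given draws from a proposal and an unnormalized density ratio, sampling from the target is strictly cheaper than estimating its partition function. Their sampler relies on the unknown constant cancelling. We ask what happens when it does not cancel: the density ratio is $\phi(r-c)$, with an observed reward $r$, a known link $\phi$ and an unknown normalizer $c$. Such targets arise when a reward is maximized under a divergence penalty other than KL. For the power links $\phi(u)=u_+^s$, we determine the minimax total variation error, up to constants, on every superlinear $f$-divergence ball. It has the order of a truncated moment of the error of importance sampling for the partition function. On Rényi balls, sampling to accuracy $\varepsilon$ therefore costs as much as ordinary sampling to accuracy $\varepsilon$ plus counting to accuracy $\varepsilon^{1/\max\{s,1\}}$. For the $\chi^2$ penalty, the separation between sampling and counting disappears. When one power divergence is both penalty and constraint, the exponent has phase transitions at the golden ratio and at $2$. For general links and bounded rewards, we show that exponentially accurate sampling is possible exactly when the link is real-analytic.

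## 1 Introduction

Sampling from a distribution and computing its normalizing constant are closely related problems. Block and Shetty [1] compared them without assuming any structure on the domain. In their model, an algorithm sees independent draws from a proposal $\mu$ and the values of $\lambda=Z\cdot d\nu/d\mu$, where $Z$ is unknown and $D_f(\nu\|\mu)\le D$. Let $\gamma_f$ be the inverse of $t\mapsto f(t)/t$. Estimating $Z$ to relative error $\varepsilon$, or *counting*, takes about $\max\{\gamma_f(D/\varepsilon)/\varepsilon,\ \varepsilon^{-2}\}$ draws. Sampling from $\nu$ to total variation error $\varepsilon$ takes only about $\gamma_f(D/\varepsilon)\log(1/\varepsilon)$.

The sampler behind this separation uses only ratios of values of $\lambda$, so it never needs to learn $Z$. This is a special feature of exponential tilting. Maximizing a reward $r$ under a KL penalty gives the density ratio $e^{r-c}$, with $c=\log Z$. Under a $\chi^2$ penalty, which is used to avoid reward overoptimization in language models [2, 3], the ratio is $(r-c)_+$. Under the power divergence of order $\alpha>1$, it is $(r-c)_+^s$ with $s=1/(\alpha-1)$. In these cases the normalizer affects the shape of the target and even its support. This leads to our question:

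*How much counting must a sampler do when the normalizer does not cancel?*

We answer it for all power links. Write $\bar s=\max\{s,1\}$, and let $\xi_n=\widehat Z_n/Z-1$ be the relative error of the $n$-sample importance sampling estimate in the model of [1].

**Theorem 1 (Informal version of Theorems 4 and 5).** *For targets with density ratio $(r-c)_+^s$ and $D_f(\nu\|\mu)\le D$, the minimax total variation error of sampling from $n$ draws is*
$$\Theta\Big(\sup_{D_f(\nu\|\mu)\le D}\ \mathbb E\min\{|\xi_n|,\ |\xi_n|^{\bar s}\}\Big).$$

For $s\le1$ this is the counting error itself. On Rényi balls it decreases to the ordinary sampling error as $s$ grows, so the two rates of [1] are the ends of one scale. Cancellation is in fact not needed for high-accuracy sampling, as our second result shows.

**Theorem 2 (Informal version of Theorem 6).** *With bounded rewards, $O(\log(1/\varepsilon))$ draws suffice if and only if the link is real-analytic.*

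Section 2 defines the problem and Section 3 states the results. Section 4 applies them to regularized policies. Section 5 describes the ideas behind the upper bounds, and Section 6 discusses earlier work. Complete proofs are in the appendices.

## 2 Problem Setup and Preliminaries

**Definition 1 (Links and instances).** A *link* is a continuous nondecreasing function $\phi:\mathbb R\to[0,\infty)$ that is strictly increasing where positive, with limits $0$ at $-\infty$ and $\infty$ at $+\infty$. An *instance* is a probability measure $\mu$ on a space $\mathcal X$ and a reward $r:\mathcal X\to\mathbb R$ with $\mathbb E_\mu\phi(r-t)<\infty$ for all $t$. Its *normalizer* is the unique $c$ with $\mathbb E_\mu\phi(r-c)=1$. Its *target* $\nu$ has density ratio
$$W=d\nu/d\mu=\phi(r-c).$$

A *sampler* is a randomized map from $(X_i,r(X_i))_{i\le n}$ to $\mathcal X$, where the $X_i\sim\mu$ are independent. It has no other access to $\mu$. Its *error* is the total variation distance between the law of its output and $\nu$. For a class $\mathcal C$ of instances, $\mathcal E_n(\mathcal C)$ denotes the minimax error. Our samplers look only at rewards and return one of the $X_i$. Our lower bounds hold even for samplers that know $r$ and may return any point.

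Taking $\phi=\exp$ and $r=\log\lambda$ gives the model of [1] with positive weights. Under the *power link* $\phi(u)=u_+^s$, $s>0$, every pair $\nu\ll\mu$ occurs, since we may take $r=W^{1/s}+c$. Changing the link thus changes the oracle and leaves the family of pairs intact. In either model,
$$\xi_n=\frac1n\sum_{i=1}^nW(X_i)-1 .$$

**Definition 2 (Classes).** Let $f:[0,\infty)\to[0,\infty)$ be convex, with $f(1)=0$ and $f(t)/t\to\infty$. For $D>0$, the class $\mathcal D_{f,D}$ consists of the instances with $D_f(\nu\|\mu)=\mathbb E_\mu f(W)\le D$. The class $\mathcal B_M$ consists of those with $W\le M$, and $\mathcal R_B$ of those with $|r|\le B$.

As in [1], the coverage is $\mathrm{Cov}_M=\nu(W\ge M)$ and the integrated coverage is $\mathrm{ICov}_M=\int_0^M\mathrm{Cov}_t\,dt=\mathbb E_\nu\min\{W,M\}$.

For power links, the constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $s$. In statements about $\mathcal D_{f,D}$ they may also depend on $f$ and $D$.

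## 3 Main Results

### 3.1 Upper Bounds for Sampling

For a set $I$ of indices, let $\mu_I$ be the empirical measure of $(X_i)_{i\in I}$ and let $c_I$ be the normalizer of $(\mu_I,r)$. The *plug-in sampler* returns $X_i$ with probability $\phi(r(X_i)-c_{[n]})/n$. It provides a baseline for every link.

**Proposition 1.** *For every link, every instance and every $M>0$, the plug-in sampler has error at most $\mathbb E|\xi_n|\le\sqrt{\mathrm{ICov}_M/n}+2\,\mathrm{Cov}_M$.*

If $\mathrm{ICov}_M\le\varepsilon M$, then $M/\varepsilon$ draws give error at most $3\varepsilon$. So sampling never costs more than the counting bound of [1].

To exploit the smoothness of a power link, we combine plug-in samplers at several sample sizes. Let $J=\max\{\lceil s\rceil-2,0\}$, and let $\kappa_0,\dots,\kappa_J$ solve the Vandermonde system
$$\sum_{j=0}^J\kappa_j2^{-jk}=\mathbb I[k=0],\qquad 0\le k\le J. \tag{1}$$

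**Extrapolated sampler.** Put $m=\lfloor n/2^J\rfloor$ and $N=2^Jm$.

1. For each $0\le j\le J$, split $[N]$ into consecutive blocks of size $2^jm$. Let $I_j(i)$ be the block containing $i$.
2. Compute $p_i=\frac1N\sum_j\kappa_j\,\phi\big(r(X_i)-c_{I_j(i)}\big)$. These numbers sum to one.
3. Return $X_i$ with probability proportional to $(p_i)_+$.

For $s\le2$ this is the plug-in sampler. It depends only on $s$, and it solves fewer than $2^{J+1}$ monotone scalar equations.

Define $\Lambda=(\mathbb E_\mu W^{1-1/s})^{-s}$ for $s>1$, and $\Lambda=1$ otherwise. For $s>1$, $\log\Lambda$ is the Rényi divergence of order $1-1/s$, which is at most $D_{\mathrm{KL}}(\nu\|\mu)$.

**Theorem 3.** *Let $\phi(u)=u_+^s$ and $n\ge2^J$, and put $\zeta_n=|\xi_n|+n^{-1/2}$. On every instance, the error of the extrapolated sampler is*
$$\lesssim\ \mathbb E\min\{\zeta_n,\ \Lambda\,\zeta_n^{\bar s}\}.$$

This requires no moment of $W$ beyond the first. To evaluate the bound on a divergence ball, let $F(w)=w+f(w)$ and
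$$\Gamma_n=\sup_{2\le w\le n}\Big(\frac wn\Big)^{\bar s}\,\omega\Big(\frac n{F(w)}\Big),\qquad \omega(x)=\begin{cases}x,&x\le1,\\ x^{\bar s/2},&x\ge1.\end{cases}$$
A point of weight $w$ can appear about $n/F(w)$ times in the sample, and each appearance moves $\xi_n$ by $w/n$. The function $\omega(x)$ is the order of the $\bar s$-th central absolute moment of a Poisson count with mean $x$.

**Theorem 4.** *Let $\phi(u)=u_+^s$.*

*(a) For all $n\ge n_0(s,f,D)$,*
$$\mathcal E_n(\mathcal D_{f,D})\ \lesssim\ \sup_{\mathcal D_{f,D}}\mathbb E\min\{|\xi_n|,|\xi_n|^{\bar s}\}\ \lesssim\ \Gamma_n .$$

*(b) For all $M\ge2$ and $n\ge1$, with $\eta=\min\{1,\sqrt{M/n}\}$,*
$$\mathcal E_n(\mathcal B_M)\lesssim\min\{\eta,\ M\eta^s\}.$$

### 3.2 Lower Bounds

Both parts of Theorem 4 are sharp, with no logarithmic gap and no further condition on $f$.

**Theorem 5.** *In the setting of Theorem 4, $\mathcal E_n(\mathcal D_{f,D})\gtrsim\Gamma_n$ and $\mathcal E_n(\mathcal B_M)\gtrsim\min\{\eta,M\eta^s\}$.*

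The hard instances have three points. One point has a large weight, so its frequency controls $c$. Another has a reward close to $c$, so its target mass is small and sensitive to $c$. The proofs use the fact that a sampler, unlike an estimator, cannot correct its bias by sometimes giving this second point negative mass.

### 3.3 Comparison to Counting

Suppose $f(t)\asymp t^\beta$ at infinity, with $\beta>1$. The expression in $\Gamma_n$ is then comparable to a monomial on each side of $w=n^{1/\beta}$. Checking $w=2$, $w=n^{1/\beta}$ and $w=n$ gives the following.

**Corollary 1.** *For such $f$ and $\phi(u)=u_+^s$,*
$$\mathcal E_n(\mathcal D_{f,D})\asymp n^{-\bar s/2}+n^{-\bar s(1-1/\beta)}+n^{-(\beta-1)} .$$
*As $\varepsilon\to0$, the number of draws necessary and sufficient for error $\varepsilon$ is therefore of order*
$$\varepsilon^{-\frac1{\beta-1}}+\big(\varepsilon^{1/\bar s}\big)^{-\max\{2,\frac\beta{\beta-1}\}} .$$

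The first term is the ordinary sampling complexity $\gamma_f(D/\varepsilon)$. The second is the counting complexity of [1] at accuracy $\varepsilon^{1/\bar s}$. The normalizer costs only a constant factor exactly when $s\ge\max\{\beta,2\beta-2\}$.

The contrast is largest for bounded weights. With the exponential link, error $(1-1/M)^n$ is attainable on $\mathcal B_M$ [6]. With a power link, the sample complexity for small $\varepsilon$ is of order $M\min\{\varepsilon^{-2},(M/\varepsilon)^{2/s}\}$. The next theorem identifies the links that retain exponential accuracy.

**Theorem 6.** *Let $\phi$ be a link that is continuously differentiable, with $\phi'>0$, on $\{\phi>0\}$. The following are equivalent.*

1. *For every $B>0$ there are $C,a>0$ such that $\mathcal E_n(\mathcal R_B)\le Ce^{-an}$ for all $n$.*
2. *$\phi$ is real-analytic on $\mathbb R$.*

## 4 Application: Sampling from Regularized Policies

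Consider the policy maximizing $\mathbb E_\nu r-\frac1\alpha\mathbb E_\mu(d\nu/d\mu)^\alpha$, with the strength of the penalty absorbed into $r$. It is the target for the power link with $s=1/(\alpha-1)$. For uniform $\mu$ these are, up to scaling, the sparsemax and entmax distributions [9]. The natural assumption is a bound on the divergence being penalized, which is the case $\beta=\alpha$ of Corollary 1.

**Corollary 2.** *Let $s=1/(\alpha-1)$ and $f(t)=t^\alpha-1-\alpha(t-1)$. The sample complexity on $\mathcal D_{f,D}$ is of order*
$$\begin{cases}\varepsilon^{-1/(\alpha-1)},&1<\alpha\le\frac{1+\sqrt5}2,\\[2pt] \varepsilon^{-\alpha},&\frac{1+\sqrt5}2\le\alpha\le2,\\[2pt] \varepsilon^{-2},&\alpha\ge2.\end{cases}$$

Raising $\alpha$ improves coverage but makes the link less smooth. The two effects balance when $s=\alpha$, which is the equation of the golden ratio.

For the $\chi^2$ penalty, Theorems 4 and 5 give sample complexity $\Theta(M/\varepsilon^2)$ on $\mathcal B_M$. Huang et al. [3] solve the same empirical normalization equation as the plug-in sampler, and they need only $\widetilde O(M)$ draws for their regret guarantee. Reproducing the law of the policy is thus much more expensive than obtaining that guarantee.

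The mixed $\chi^2$ and KL penalty of [2] behaves differently. Its link is the inverse of $w\mapsto w+a\log w$ with $a>0$, which is analytic. By Theorem 6, any positive KL component lowers the cost for bounded rewards to $O(\log(1/\varepsilon))$, with a constant depending on $a$ and the reward range.

## 5 Proof Techniques for Upper Bounds

**Proof sketch of Theorem 3.** Replacing $c$ by $c_I$ moves all weights in a block in the same direction. Their average absolute change is therefore exactly the counting error on that block.

We refine this identity by writing the change as a polynomial of degree less than $s$ in finitely many sample means, plus a remainder of order $s$. After a truncation used only in the analysis, the expectation of the polynomial is a polynomial in $1/|I|$. Equation (1) removes its nonconstant terms.

Extrapolation can create negative weights, but only at points whose reward is within $O(\max_I|c_I-c|)$ of the threshold. Those weights are of order $\max_I|c_I-c|^s$, so clipping them costs no more than the remainder.

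**Proof sketch of Theorem 6 (sufficiency).** We expand the weights around a pilot sample to an order proportional to $n$ and estimate every term without bias. This produces a random positive measure whose mean is exponentially close to $\nu$. Normalizing it would reintroduce bias. Instead we draw two copies and choose between them with a probability that is linear in their total masses.

## 6 Discussion and Related Work

We have determined how much of the separation between sampling and counting survives a nonlinear normalizer. Our constants on $\mathcal D_{f,D}$ are not sharp in $D$, although the dependence on $M$ for $\mathcal B_M$ is. We also treat only a fixed budget of draws, and leave the optimal expected number of draws open.

**Sampling from a pool of proposals.** Block and Polyanskiy [4] analyzed normalized ratios under bounded $f$-divergence, and [1] extended the analysis to unnormalized ratios. Sharper guarantees and comparisons appear in [5, 6, 7]. In all of these works the ratio is known up to a multiplicative constant. The closest work with a nonlinear normalizer is [3], which treats $s=1$ and studies regret. We know of no earlier minimax total variation rates for this problem.

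**Bias reduction.** Extrapolation across sample sizes is the higher-order jackknife, going back to Quenouille [10]. Jiao and Han [11] relate its bias to smoothness in the binomial model. Cui and Liu [8] debias plug-in sampling to any fixed order for the Bayes map, whose normalizer is multiplicative. Our reduction to finitely many means follows Bhattacharya and Ghosh [12]. Estimating Taylor terms by sample splitting is as in Koltchinskii and Li [13], and the two-copy identity is similar to the one behind tournament sampling [14]. The additional issues here are heavy tails, the positivity of the output law, and matching lower bounds.

**Bernoulli factories.** For exact simulation from one coin, Nacu and Peres [15] showed that exponential tails correspond to analyticity. Holtz, Nazarov and Peres [16] related the rate $n^{-s/2}$ to Hölder smoothness. These are the one-parameter precedents for Theorem 6 and for the first term of the rate in Corollary 1.

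## References

1. A. Block and A. Shetty. Partition function estimation under bounded $f$-divergence. arXiv:2602.23535, 2026.
2. A. Huang et al. Correcting the mythos of KL-regularization: direct alignment without overoptimization via chi-squared preference optimization. ICLR, 2025.
3. A. Huang, A. Block, Q. Liu, N. Jiang, A. Krishnamurthy and D. Foster. Is Best-of-N the best of them? Coverage, scaling, and optimality in inference-time alignment. arXiv:2503.21878, 2025.
4. A. Block and Y. Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. COLT, 2023.
5. G. Deligiannidis, P. Jacob, E. M. Khribch and G. Wang. On importance sampling and independent Metropolis–Hastings with an unbounded weight function. arXiv:2411.09514.
6. S. Shin, J. Pang and K.-S. Jun. Uniform race: parameter-free approximate rejection sampling. arXiv:2609.34639, 2026.
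7. A. Kurennoy, R. Yarullin and F. Reid. Metropolis–Hastings dominates importance resampling for policy composition. arXiv:2610.03480, 2026.
8. H. Cui and J. Liu. A black-box debiasing framework for conditional sampling. arXiv:2510.11071, 2025.
9. B. Peters, V. Niculae and A. Martins. Sparse sequence-to-sequence models. ACL, 2019.
10. M. Quenouille. Notes on bias in estimation. *Biometrika*, 1956.
11. J. Jiao and Y. Han. Bias correction with jackknife, bootstrap, and Taylor series. arXiv:1709.06183.
12. R. Bhattacharya and J. Ghosh. On the validity of the formal Edgeworth expansion. *Ann. Statist.*, 1978.
13. V. Koltchinskii and M. Li. Functional estimation in high-dimensional and infinite-dimensional models. Preprint, 2023.
14. S. Dathathri et al. Scalable watermarking for identifying large language model outputs. *Nature*, 2024.
15. Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.*, 2005.
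16. O. Holtz, F. Nazarov and Y. Peres. New coins from old, smoothly. *Constr. Approx.*, 2011.
17. M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
18. L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

## Appendix A. Technical Lemmata

Let $h(t)=\min\{t,t^{\bar s}\}$ for $t\ge0$. This function is nondecreasing and satisfies $h(at)\le\max\{1,a^{\bar s}\}h(t)$, so $h(t+u)\lesssim h(t)+h(u)$. Splitting at $A=1$ and applying Jensen's inequality gives, for any random variable $A\ge0$,
$$\mathbb EA\le\mathbb Eh(A)+(\mathbb Eh(A))^{1/\bar s}. \tag{2}$$

In the next two lemmas, $A_1,\dots,A_n$ are independent, integrable, centered real random variables.

**Lemma 1 (Hoffmann-Jørgensen; see [17, Theorem 6.20]).**
$$\mathbb E\Big|\sum_i A_i\Big|^{\bar s}\lesssim\Big(\mathbb E\Big|\sum_i A_i\Big|\Big)^{\bar s}+\mathbb E\max_i|A_i|^{\bar s}.$$

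**Lemma 2 (Marcinkiewicz–Zygmund inequality for $h$).** $\mathbb Eh(|\sum_i A_i|)\asymp\mathbb Eh\big((\sum_i A_i^2)^{1/2}\big)$.

*Proof.* The convex function $H(t)=\int_0^t\min\{1,u^{\bar s-1}\}\,du$ satisfies $h/\bar s\le H\le h$. By symmetrization [17, Lemma 6.3], inserting independent random signs changes the left side by at most a constant factor. Now condition on the $A_i$. The lower bound follows from Jensen's inequality for $H$ and Khintchine's inequality in $L^1$. The upper bound follows from $h(at)\le(1+a^{\bar s})h(t)$ and Khintchine's inequality in $L^{\bar s}$. ∎

**Lemma 3.** *Let $P$ be a polynomial of degree at most $q$, where $q\ge1$. Let $\bar Y_m$ be the mean of $m$ independent copies of a bounded random vector $Y$. Then $\mathbb EP(\bar Y_m)$ is a polynomial in $1/m$ of degree at most $q-1$, with constant term $P(\mathbb EY)$.*

*Proof.* Expand a monomial of degree $d\ge1$, and group terms by which sample indices coincide. A pattern with $k\ge1$ distinct indices contributes $m(m-1)\cdots(m-k+1)/m^d$ times a number independent of $m$. This factor is a polynomial in $1/m$ of degree at most $d-1$. Its constant term is $1$ if $k=d$ and $0$ otherwise. ∎

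## Appendix B. Proofs of Proposition 1 and Theorem 3

### B.1 The Plug-in Sampler

Fix a measurable $g:\mathcal X\to[0,1]$. It suffices to bound the bias of $g$ at the output, uniformly in $g$. For a block $I$, let
$$\xi_I=\mu_I[W]-1,\qquad R_I=\mu_I\big[g\cdot(\phi(r-c_I)-W)\big].$$
Since $\phi$ is monotone, $\phi(r-c_I)-W$ does not change sign. Hence
$$|R_I|\le\mu_I\big[|\phi(r-c_I)-W|\big]=|\xi_I|. \tag{3}$$
Because $\mathbb E\mu_I[gW]=\nu[g]$, the plug-in sampler has bias $\mathbb ER_{[n]}$, which is at most $\mathbb E|\xi_n|$ in absolute value. Splitting $W$ at $M$ gives
$$\mathbb E|\xi_n|\le\sqrt{\mathbb E[W^2;W\le M]/n}+2\,\mathbb E[W;W>M]. \tag{4}$$
The two expectations on the right are at most $\mathrm{ICov}_M$ and $\mathrm{Cov}_M$. This proves Proposition 1, and also Theorem 3 for $s\le1$.

### B.2 A Local Expansion

For the rest of this appendix, let $s>1$ and $q=\lceil s\rceil-1=J+1$. Put
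$$U=r-c,\qquad \ell=(\mathbb EU_+^{s-1})^{1/(s-1)} .$$
Then $0<\ell\le1$ and $\Lambda=\ell^{-s(s-1)}$. For $1\le k\le q$, let $V_k=(U/\ell)_+^{s-k}$. We have $\mathbb EV_1=1$, and Jensen's inequality gives $0\le\mathbb E[gV_k]\le\mathbb EV_k\le1$.

Let $Y\in\mathbb R^{2q+1}$ be the vector
$$(\ell^{-s}W,\ V_1,\dots,V_q,\ gV_1,\dots,gV_q)$$
minus its mean, and let $y_I=\mu_I[Y]$.

**Lemma 4.** *There is a polynomial $P$ of degree at most $q$, with $P(0)=0$ and coefficients $O(1)$, such that for every block $I$,*
$$|\ell^{-s}R_I-P(y_I)|\lesssim|y_I|^s .$$
*The polynomial depends only on $s$, $g$ and the instance. Moreover, there is $\delta_0=\delta_0(s)\in(0,1)$ such that $|c_I-c|\le2\ell|y_I|$ whenever $|y_I|\le\delta_0$.*

*Proof.* The $q$-th derivative of $u_+^s$ is $(s-q)$-Hölder on $\mathbb R$. Therefore, for all real $u$ and $t$,
$$(u+t)_+^s=\sum_{k=0}^q\binom sk u_+^{s-k}t^k+O(|t|^s). \tag{5}$$
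Write $y=y_I$, $x=\ell^{-s}\xi_I$, $a_k=\mu_I[V_k]$ and $b_k=\mu_I[gV_k]$. Each of $x,a_k,b_k$ is a coordinate of $y$ plus a constant. The number $z=(c-c_I)/\ell$ is the unique zero of the nondecreasing function
$$t\mapsto\ell^{-s}\big(\mu_I[(U+\ell t)_+^s]-1\big)=Q(y,t)+O(|t|^s),\qquad Q(y,t)=x+\sum_{k=1}^q\binom ska_kt^k .$$

Suppose first that $|y|\le\delta_0$. At $t=\pm2|y|$ this function equals $x\pm2s|y|+O(|y|^{\min\{s,2\}})$. If $\delta_0$ is small, these two values bracket zero, so $|z|\le2|y|$.

We have $Q(0,0)=0$ and $\partial_tQ(0,0)=s$. The implicit function theorem gives an analytic solution $\tilde z(y)$ of $Q(y,\tilde z(y))=0$ near $y=0$, with $\tilde z(0)=0$. The coefficients of $Q$ lie in a compact set depending only on $s$. Hence the size of this neighborhood, and the bounds on the derivatives of $\tilde z$ up to order $q+1$, depend only on $s$.

Near the origin $\partial_tQ\ge1/2$, and $Q(y,z)=O(|y|^s)$. It follows that $|z-\tilde z(y)|\lesssim|y|^s$. Applying (5) again,
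$$\ell^{-s}R_I=\sum_{k=1}^q\binom skb_k\,\tilde z(y)^k+O(|y|^s).$$
Let $P$ be the Taylor polynomial of degree $q$ of this sum at $y=0$. Its remainder is $O(|y|^{q+1})$, and $q+1\ge s$.

If instead $|y|>\delta_0$, then (3) gives $\ell^{-s}|R_I|\le|y|\lesssim|y|^s$. Also $|P(y)|\lesssim|y|^q\lesssim|y|^s$. ∎

### B.3 Moment Bounds

Let $T=\ell^{-s}(1+W)$. Since $V_k\le1+\ell^{-s}W$, every coordinate of $Y$ is at most $T$ in absolute value. Writing $T_i=T(X_i)$, define
$$S=\frac1n\Big(\sum_{i\le n}T_i^2\Big)^{1/2},\qquad\rho=\mathbb Eh(S),\qquad\tau=\mathbb E[T;T>n].$$
Let $Y'=Y\,\mathbb I[T\le n]$ and $y_I'=\mu_I[Y']$. Then
$$\mathbb E|y_I-y_I'|\lesssim\tau,\qquad|\mathbb EY'|\lesssim\tau. \tag{6}$$

**Lemma 5.** *Let $I$ be any block used by the sampler.*

*(a) $\mathbb Eh(|y_I|)\lesssim\rho\lesssim\mathbb Eh(\ell^{-s}\zeta_n)$.*

*(b) If $\rho\le1/2$, then $\tau\le2\rho$ and $\mathbb E|y_I'|^s\lesssim\rho$.*

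*Proof.* (a) Since $|I|\ge n/2^{J+1}$, the first inequality follows by applying Lemma 2 to each coordinate. The second follows from Lemma 2 and the bound
$$\ell^sS\le\frac1n\Big(\sum_{i\le n}(W(X_i)-1)^2\Big)^{1/2}+2n^{-1/2}.$$

(b) We have $\mathbb P(\max_iT_i>n)\le\mathbb P(S>1)\le\rho\le1/2$. By independence,
$$\tau=\sum_{i\le n}\mathbb E\Big[\frac{T_i}n;\,T_i>n\Big]\le2\sum_{i\le n}\mathbb E\Big[\frac{T_i}n;\,T_i>n,\ \max_{k\ne i}T_k\le n\Big]\le2\,\mathbb E[S;S>1]\le2\rho,$$
where we used that the events in the second sum are disjoint.

By (a), (2) and (6), $\mathbb E|y_I'-\mathbb EY'|\lesssim\rho^{1/s}$. Each summand of $y_I'-\mathbb EY'$ has norm $O(\min\{S,1\}+\tau)$, and $\min\{S,1\}^s\le h(S)$. Applying Lemma 1 to each coordinate gives $\mathbb E|y_I'-\mathbb EY'|^s\lesssim\rho$. Together with (6), this proves the claim. ∎

### B.4 Completing the Proof of Theorem 3

Let $p^-=\sum_i(-p_i)_+$ be the total negative weight. Clipping and renormalizing changes the vector $p$ by $2p^-$ in $\ell_1$ norm. The bias of the sampler is therefore at most
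$$\Big|\sum_j\kappa_j\,\mathbb ER_{I_j(1)}\Big|+2\,\mathbb Ep^- . \tag{7}$$
We show that both terms are $O(\ell^s\rho)$.

**The extrapolated bias.** If $\rho>1/2$, then (3), (2) and Lemma 5(a) give $\mathbb E|R_I|\le\ell^s\mathbb E|y_I|\lesssim\ell^s\rho$ for every block, which suffices.

Suppose $\rho\le1/2$. Let $E$ be the event that some $T_i$ exceeds $n$, so that $\mathbb P(E)\le n\mathbb P(T>n)\le\tau$. Outside $E$ we have $y_I=y_I'$, and Lemma 4 applies. On $E$, (3) gives
$$|\ell^{-s}R_I-P(y_I')|\le|y_I|+|P(y_I')|\lesssim|y_I-y_I'|+1+|y_I'|^s .$$
Consequently, by (6) and Lemma 5(b),
$$|\ell^{-s}\mathbb ER_I-\mathbb EP(y_I')|\lesssim\tau+\mathbb E|y_I'|^s\lesssim\rho .$$
By Lemma 3 and (1),
$$\sum_j\kappa_j\,\mathbb EP\big(y'_{I_j(1)}\big)=P(\mathbb EY')=O(\tau).$$
This bounds the first term of (7).

**The negative weight.** Let $\bar y$ be the maximum of $|y_I|$ over all blocks. Comparing $p_i$ with $W(X_i)/N\ge0$ and using (3) gives $p^-\lesssim\ell^s\bar y$.

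Suppose in addition that $\bar y\le\delta_0$. By Lemma 4, every block satisfies $|c_I-c|\le\Delta$, where $\Delta=2\ell\bar y$. Let $K=K(s)$ be large. If $U(X_i)>K\Delta$, then each $\phi(r(X_i)-c_I)$ differs from $W(X_i)$ by at most $W(X_i)/\sum_j|\kappa_j|$, so $p_i\ge0$. For all other $i$ we have $N|p_i|\lesssim\Delta^s$. Thus $p^-\lesssim\ell^s\bar y^s$.

In both cases $p^-\lesssim\ell^sh(\bar y)$. There are $O(1)$ blocks, so Lemma 5(a) gives $\mathbb Ep^-\lesssim\ell^s\rho$.

Finally, Lemma 5(a) gives
$$\ell^s\rho\lesssim\ell^s\,\mathbb Eh(\ell^{-s}\zeta_n)=\mathbb E\min\{\zeta_n,\Lambda\zeta_n^s\}.\qquad∎$$

## Appendix C. Proof of Theorem 4

**Part (a).** On $\mathcal D_{f,D}$ we have $\mathbb EF(W)\le D+1$. By convexity, $F(w)/w$ is nondecreasing on $[1,\infty)$. Hence
$$\mathbb E[W;W>M]\le(D+1)M/F(M)\qquad(M\ge1). \tag{8}$$
Choose $M$ so that the right side is at most $1/2$. For $s>1$ we then have $\mathbb EW^{1-1/s}\ge M^{-1/s}/2$, so $\Lambda\le2^sM$. Theorem 3 now gives
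$$\mathcal E_n(\mathcal D_{f,D})\lesssim\sup_{\mathcal D_{f,D}}\mathbb Eh(|\xi_n|)+n^{-\bar s/2}.$$
The ball contains an instance with bounded nonconstant $W$. By the central limit theorem for that instance, the supremum is $\gtrsim n^{-\bar s/2}$ for large $n$. This proves the first inequality.

For the second, take $n\ge F(2)$ and define $w_n\in[2,n]$ by $F(w_n)=n$. The definition of $\Gamma_n$ gives
$$w^2\le nF(w)\,\Gamma_n^{2/\bar s}\quad(2\le w\le w_n),\qquad n(w/n)^{\bar s}\le F(w)\,\Gamma_n\quad(w_n\le w\le n). \tag{9}$$
In particular, $n^{-1/2}\lesssim\Gamma_n^{1/\bar s}$, $w_n/n\le\Gamma_n^{1/\bar s}$ and $n/F(n)\le\Gamma_n$.

Let $W'=W\,\mathbb I[W\le n]$, and let $\xi'$ be its centered sample mean. By (8), $\mathbb E|\xi_n-\xi'|\lesssim\Gamma_n$. Splitting $W'$ at $w_n$ as in (4), and using (8) and (9), gives $\mathbb E|\xi'|\lesssim\Gamma_n^{1/\bar s}$. Also,
$$\mathbb E\max_i\big(W'(X_i)/n\big)^{\bar s}\le(w_n/n)^{\bar s}+n\,\mathbb E\big[(W/n)^{\bar s};\,w_n<W\le n\big]\lesssim\Gamma_n .$$
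Centering changes each summand by at most $1/n$, so Lemma 1 yields $\mathbb E|\xi'|^{\bar s}\lesssim\Gamma_n$. We conclude using $h(|\xi_n|)\lesssim|\xi'|^{\bar s}+|\xi_n-\xi'|$.

**Part (b).** If $n<\max\{M,2^J\}$, then $\eta\gtrsim1$ and the claim is trivial. Otherwise, $\mathbb EW^2\le M$ gives $\mathbb E\zeta_n\le2\eta$, which settles the case $s\le1$. For $s>1$, Lemma 1 gives $\mathbb E\zeta_n^s\lesssim\eta^s+(M/n)^s\lesssim\eta^s$. Moreover, $\mathbb EW^{1-1/s}\ge M^{-1/s}$ gives $\Lambda\le M$. The claim follows from Theorem 3. ∎

## Appendix D. Proofs of Lower Bounds

We prove Theorem 5. Throughout, $\mathcal X=\{0,1,2\}$, and $\varepsilon$ is the largest error of a given sampler on the instances being considered.

### D.1 Rare Heavy Points

We show that $\mathcal E_n(\mathcal D_{f,D})\gtrsim(w/n)^{\bar s}\,n/F(w)$ whenever $2\le w\le n\le F(w)$.

Fix $b\in(0,1/4]$, depending only on $f$ and $D$, such that
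$$bf(0)+\max_{|t-1|\le2b}f(t)+b\le D. \tag{10}$$
Put $\pi=bn/F(w)\le b$ and $p=\pi/n$, and let
$$\mu_0=(b,\,1-b,\,0),\qquad\mu_1=(1-p)\mu_0+p\delta_2 .$$
For a number $u\in(0,1]$ chosen below, set $r(0)=u$ and define $r(1)\ge1$ by $bu^s+(1-b)r(1)^s=1$. Then $\mu_0$ has normalizer $0$.

Let $\Delta=u\big(1-(1-2\pi)^{1/s}\big)$, so that $\Delta\lesssim\pi u$. We choose $r(2)$ so that $\mu_1$ has normalizer $\Delta$. This requires
$$\nu_1(2)=1-(1-p)\big[b(u-\Delta)^s+(1-b)(r(1)-\Delta)^s\big].$$
The right side is at least $p$, so such a choice exists. Since $1-(1-t)^s\le\bar st$ on $[0,1]$, it is also at most $p+2\pi u^s+\bar s\Delta$. Dividing by $p$,
$$1\le W_1(2)\le1+Cn\,u^{\min\{s,1\}}$$
for some $C=C(s)\ge1$. Choose $u$ so that $u^{\min\{s,1\}}=w/(2Cn)$. Then $W_1(2)\le w$ and $u^s\asymp(w/n)^{\bar s}$.

In both instances, the weight of point $0$ lies in $[0,1]$ and that of point $1$ lies in $[1-2b,1+2b]$. Also $pf(w)\le b$. By (10), both instances belong to $\mathcal D_{f,D}$.

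Let $v=\nu_0(0)=bu^s$, so that $\nu_1(0)\le(1-2\pi)v$. As measures, $\mu_1^{\otimes n}\ge(1-\pi)\mu_0^{\otimes n}$. Comparing the probabilities of returning point $0$ gives
$$(1-2\pi)v+\varepsilon\ge(1-\pi)(v-\varepsilon).$$
Hence $\varepsilon\ge\pi v/2$, which is the claimed bound.

### D.2 Frequent Heavy Points

**Lemma 6.** *Suppose $1<L\le w$, $w\ge3/2$, $0<pw\le1/4$, $0<\theta\le1/4$ and $np\theta^2\le1$. Put $\delta=pw\theta$ and $b=1-1/L+p(w/L-1)$. There are three instances, indexed by $j=0,1,2$ and sharing one reward, such that*
$$\mu_j(0)\le2b,\qquad\mu_j(2)\le p,\qquad W_j(0)\le W_j(1),\qquad\frac{W_j(1)}L,\ \frac{W_j(2)}w\in[1,1+4\delta],$$
*and every sampler has $\varepsilon\gtrsim\min\{\delta,\ bL\delta^s\}$ on them.*

*Proof.* Let $r=(0,L^{1/s},w^{1/s})$ and
$$\mu_j=\frac1{Z_j}\Big(b,\ \frac{1-pw}L,\ p(1-\theta)^j\Big),\qquad Z_j=1-p+p(1-\theta)^j .$$
Then $b\le\mu_j(0)\le2b$ and $\mu_j(2)\le p$. The measure $\mu_0$ has normalizer $0$, so $\nu_0(0)=0$.

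For $j=1,2$, the deficit
$$\delta_j=1-\mathbb E_{\mu_j}r^s=p(w-1)\big(1-(1-\theta)^j\big)/Z_j$$
lies in $[\delta/3,2\delta]$. The normalizer of $\mu_j$ is therefore $-\Delta_j$ for some $\Delta_j>0$. Put
$$v_j=\nu_j(0)=\mu_j(0)\Delta_j^s,\qquad t_j=(1+\Delta_jL^{-1/s})^s-1 .$$
Lowering the threshold from $0$ to $-\Delta_j$ multiplies the weight of point $1$ by $1+t_j$, and that of point $2$ by a factor in $[1,1+t_j]$. Before the change, point $1$ carries mass at least $1/2$, and points $1$ and $2$ together carry mass at most $1$. Therefore
$$v_j+t_j/2\le\delta_j\le v_j+t_j .$$
This gives $t_j\le4\delta\le1/4$, which proves the bounds on the weights. It also gives $t_j\asymp\Delta_jL^{-1/s}\asymp(v_j/(bL))^{1/s}$. Consequently,
$$v_1\asymp v_2\asymp\min\{\delta,\ bL\delta^s\}.$$

At each of the three points, $\mu_1^2=K\mu_0\mu_2$, where
$$K=Z_0Z_2/Z_1^2=1+p(1-p)\theta^2/Z_1^2\le1+2p\theta^2 .$$
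Let $P_j$ be the probability that the sampler returns point $0$ under $\mu_j$. The Cauchy–Schwarz inequality on $\mathcal X^n$ gives
$$P_1^2\le K^nP_0P_2\le e^2P_0P_2 .$$
Now $P_0\le\varepsilon$, $P_1\ge v_1-\varepsilon$ and $P_2\le v_2+\varepsilon$. So either $\varepsilon\ge v_1/2$, or $v_1^2/4\le e^2\varepsilon(v_2+v_1/2)$. In both cases $\varepsilon\gtrsim v_1$. ∎

### D.3 Completing the Proof of Theorem 5

**Divergence balls.** By Section D.1, it remains to treat $w\ge2$ with $F(w)\le n$. For a small $d\in(0,1/4]$, apply Lemma 6 with $3w/4$ in place of $w$, and with
$$L=1+d,\qquad p=d/F(w),\qquad\theta=\tfrac14\sqrt{F(w)/n}.$$
Then $d/2\le b\le2d$ and
$$\delta=\frac{3d}{16}\cdot\frac w{\sqrt{nF(w)}}\le\frac d4 .$$
In particular, $W_j(1)\le(1+d)^2\le2$ and $1\le W_j(2)\le w$. Each of the three instances thus has divergence at most
$$4d\,\big(f(0)+f(2)\big)+f\big((1+d)^2\big)+d .$$
This is at most $D$ for a suitable $d=d(f,D)$. The lemma then gives
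$$\varepsilon\gtrsim\delta^{\bar s}\asymp(w/n)^{\bar s}\big(n/F(w)\big)^{\bar s/2}.$$
Taking the supremum over $w$ in both ranges proves $\mathcal E_n(\mathcal D_{f,D})\gtrsim\Gamma_n$.

**Bounded weights.** Apply Lemma 6 with $L=w=3M/4$, $p=1/(4w)$ and $\theta=\eta/4$. Then $\delta=\eta/16$ and $b\ge1/3$, and all weights are at most $5w/4\le M$. Hence $\mathcal E_n(\mathcal B_M)\gtrsim\min\{\eta,M\eta^s\}$. ∎

## Appendix E. Proof of Theorem 6

Translating $\phi$ changes only the normalizer, so assume $\phi(0)=1$. Every instance in $\mathcal R_B$ then has $c\in[-B,B]$.

### E.1 Exponential Accuracy Implies Analyticity

Take $B>1$, $\mathcal X=[-B,B]$ and $r(x)=x$. For small $b>0$ and $p\in[0,1]$, let
$$\mu_p=(1-3b)\big((1-p)\delta_{-B}+p\delta_B\big)+b\big(\delta_0+\delta_1+\mathrm{Unif}(0,1)\big).$$
The normalizer $c(p)$ is continuous in $p$. As $b\to0$, we have $c(0)\to-B$ and $c(1)\to B$.

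For any measurable set $A$, the probability that a sampler returns a point of $A$ is a polynomial in $p$ of degree at most $n$. By Bernstein's theorem [18, Theorem 8.3], a function on $[0,1]$ that has degree-$n$ polynomial approximations with uniform error $O(e^{-an})$ is analytic on $[0,1]$. So $p\mapsto\nu_p(A)$ is analytic. Taking $A=\{0\}$, $\{1\}$ and $(0,1)$ shows that
$$\phi(-c(p)),\qquad\phi(1-c(p)),\qquad\Psi(p)=\int_0^1\phi(t-c(p))\,dt$$
are all analytic in $p$.

Suppose $\phi(u_0)=0$ for some $u_0$. Choose $B$ and $b$ so that $c(0)<0$ and $c(1)>|u_0|$. Then $\phi(-c(p))$ vanishes near $p=1$ but not at $p=0$, which contradicts analyticity.

Thus $\phi$ is positive everywhere, and by hypothesis it is $C^1$ with $\phi'>0$. By the implicit function theorem, $c$ is $C^1$ with $c'>0$. Moreover,
$$\Psi'(p)=-c'(p)\big(\phi(1-c(p))-\phi(-c(p))\big).$$
The last factor is positive and analytic. So $c'$ is analytic, and $c$ has an analytic inverse. Composing $\phi(-c(p))$ with this inverse shows that $\phi$ is analytic on $(-c(1),-c(0))$. As $B$ and $b$ vary, these intervals cover $\mathbb R$.

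### E.2 Analyticity Implies Exponential Accuracy

An analytic link cannot vanish on a half-line, so $\phi>0$ and $\phi'>0$ everywhere. Below, $C$ and $a$ denote positive constants that depend only on $\phi$ and $B$ and may change between occurrences. We use five independent batches of $n$ draws, with $n$ large.

**Expansion around a pilot sample.** Let $\Omega$ be the set of complex numbers within a small fixed distance of $[-B,B]$, so that $\phi$ extends to a bounded holomorphic function on $[-B,B]-\Omega$. Let $\mathcal H$ be the Hilbert space of square-integrable holomorphic functions on $\Omega$. Its norm controls the supremum on compact subsets of $\Omega$.

The functions $G_x(z)=\phi(r(x)-z)$ have norm at most $C$. Let $G=\mathbb E_\mu G_X$. Let $\widehat G$ be the mean of $G_{X_i}$ over the first batch, and let $\hat c$ be that batch's normalizer.

We have $\widehat G(\hat c)=1$ and $\widehat G'(\hat c)\le-\min_{[-2B,2B]}\phi'<0$, and $\widehat G''$ is uniformly bounded near $\hat c$. By Rouché's theorem, there are constants $\delta,\varrho>0$ such that, for $\|v\|<\delta$, the function $\widehat G+v-1$ has exactly one zero $z(v)$ in the disc $|z-\hat c|<\varrho$. By the residue formula, $z(v)$ is holomorphic in $v$. If $v=G-\widehat G$ lies in this ball, then conjugation symmetry makes the zero real, so $z(v)=c$.

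For $t\in[-B,B]$, the map $v\mapsto\phi(t-z(v))$ is holomorphic and bounded by $C$ on $\|v\|<\delta$. Cauchy's estimates and polarization give
$$\phi(t-z(v))=\phi(t-\hat c)+\sum_{k\ge1}A_{t,k}(v,\dots,v), \tag{11}$$
where $A_{t,k}$ is a $k$-linear form of norm at most $L^k$, for a constant $L>1/\delta$. These forms are determined by $\phi$ and the first batch.

Put $\sigma=\phi(-2B)/12\le1/12$. Since $\mathbb E\|G-\widehat G\|\le C/\sqrt n$, McDiarmid's inequality gives $\|G-\widehat G\|\le\sigma/(2L)$ except with probability $Ce^{-an}$. From now on, condition on a first batch with this property.

**Nearly unbiased weights.** Let $K=\lfloor\vartheta n\rfloor$, for a small constant $\vartheta>0$ chosen below. For each $k\le K$, take $k$ disjoint groups of size $\lfloor n/k\rfloor$ from the second batch. Let $v_{k,j}$ be the mean of $G_{X_i}-\widehat G$ over group $j$, and define
$$\psi(t)=\phi(t-\hat c)+\mathrm{Re}\sum_{k=1}^KA_{t,k}(v_{k,1},\dots,v_{k,k}).$$
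By independence of the groups and (11),
$$|\mathbb E\psi(t)-\phi(t-c)|\le2^{-K}. \tag{12}$$
Also, $|\psi(t)|\le C^{K+1}$ always holds, with $C$ independent of $\vartheta$.

Let $D_k=\frac1k\sum_j\|v_{k,j}\|$. Its mean is at most $\sigma/(2L)+C\sqrt{k/n}$, which is at most $3\sigma/(4L)$ for small $\vartheta$. Changing one draw changes $D_k$ by at most $C/n$. By McDiarmid's inequality, $D_k\le\sigma/L$ for all $k\le K$, except with probability $ne^{-an}$. Here $a$ does not depend on $\vartheta$.

On this event, the AM–GM inequality bounds the $k$-th term of $\psi$ by $\sigma^k$. Together with (11), this gives
$$\sup_{|t|\le B}|\psi(t)-\phi(t-c)|\le3\sigma .$$
In particular, $\psi>0$ on $[-B,B]$.

**A random measure.** On the third batch, form $Q=\frac1n\sum_i\psi(r(X_i))\delta_{X_i}$, and let $S$ be its total mass. If some weight is nonpositive, or if $|S-1|>1/2$, replace all the values $\psi(r(X_i))$ by $1$. By the preceding paragraph and Hoeffding's inequality for $\xi_n$, this replacement has probability at most $(n+2)e^{-an}$.

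Choose $\vartheta$ small enough that $C^K\le e^{an/2}$. Then $Q$ is always a positive measure with mass $S\in[1/2,3/2]$. By (12) and the deterministic bound on $\psi$,
$$\sup_{0\le g\le1}\big|\mathbb EQ[g]-\nu[g]\big|\le\varepsilon_n,\qquad\varepsilon_n=2^{-K}+Cne^{-an/2}.$$

**Selection.** Use the last two batches to form a conditionally independent copy $(Q',S')$. With probability $(1+S-S')/2\in[0,1]$, return a draw from $Q/S$. Otherwise, return a draw from $Q'/S'$. By symmetry and independence, the mean of $g$ at the output is
$$\mathbb E\Big[(1+S-S')\frac{Q[g]}S\Big]=\mathbb EQ[g]+(1-\mathbb ES')\,\mathbb E\frac{Q[g]}S .$$
This is within $2\varepsilon_n$ of $\nu[g]$. Adding the failure probability of the first batch shows that $\mathcal E_{5n}(\mathcal R_B)$ decays exponentially in $n$. Since $\mathcal E_n$ is nonincreasing in $n$, the theorem follows. ∎
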